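\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\bar{\mathbf{\Sigma}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}

\title{A Short Analysis of Randomized Greedy Sampling\\ of Graph Signals via Random Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the selection of $k$ nodes from which a noisy bandlimited graph signal is to be estimated with small mean squared error (MSE). Hashemi, Shafipour, Vikalo, and Mateos showed that a randomized greedy algorithm attains, in expectation, a fraction $1-e^{-1/c}-\epsilon^{\beta}/c$ of the optimal MSE reduction. Here $c$ measures curvature, and the exponent $\beta\ge1$ reflects sampling without replacement. We give a short, self-contained proof of this theorem. In each iteration we list all nodes in random order and follow the first optimal node in the list. This node is uniform over the optimal set and independent of its position. The observation removes the harmonic-number estimates and the concavity argument of the existing proof, as well as the need to count the optimal nodes already selected. It also yields a slightly larger factor, which is always positive.
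\end{abstract}

\noindent\textbf{Index Terms---} graph signal processing, sampling, weak submodularity, randomized algorithms

\section{Introduction}\label{sec:intro}
Let $\cN$ be the set of $N$ nodes of a graph, and let $\bx\in\mathbb{R}^N$ assign a value to each node. A common model in graph signal processing takes $\bx$ to be bandlimited, that is, spanned by a few vectors of a graph Fourier basis \cite{shuman}. Such a signal can be estimated from noisy readings at a few nodes, and the sampling problem asks which nodes to read.

Guarantees for greedy node selection under the MSE criterion were obtained in \cite{chamon}. Hashemi, Shafipour, Vikalo, and Mateos \cite{source} accelerated the selection with the stochastic greedy method of \cite{lazier}, which inspects only a random subset of the nodes in each iteration. Their main result \cite[Thm.~1]{source} bounds the expected MSE without assuming stationarity. It is stated there with a one-sentence sketch and is taken up again in \cite{journal}. A detailed proof, written for sensor selection, is given in \cite{acc}; see also \cite{tac}. That proof bounds the probability that the random subset meets the $r$ optimal nodes not yet selected, using an asymptotic expansion of the harmonic numbers and a monotonicity property of its remainder. It then linearizes the bound in $r$, converts it into an expected gain through \cite[Lemma~2]{lazier}, and combines the result with an $r$-dependent curvature estimate. The related analyses in \cite{lazier,bfs,khanna} have $\epsilon$ in place of $\epsilon^\beta$, so they do not give the theorem at full strength.

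In this paper, we prove the theorem without introducing $r$. We generate the random subset from a random ordering of \emph{all} nodes, selected or not, and compare the algorithm's choice with the first optimal node in that ordering. The comparison involves a single event whose probability is the same in every iteration, and $\beta$ comes from the first two terms of the series for $\log(1-x)$. Several ingredients are borrowed. The recursion on the optimality gap is that of \cite{nwf}, in the weakly submodular form of \cite{daskempe}. Comparing with a uniformly random optimal element is the idea behind \cite{lazier}. A variant of the algorithm that samples from the entire ground set is analyzed in \cite[App.~A]{bfs}, by sorting the gains. The uniformity of the first element of a set in a random ordering is the principle of min-wise hashing \cite{broder}. Our contribution is the coupling that combines them into a short proof of the full result.

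\smallskip
\noindent\textbf{Notation.} The $j$th row of $\bU$, written as a column, is $\bu_j$. The symbol $\preceq$ is the positive semidefinite order, $\lambda_{\min}$ and $\lambda_{\max}$ are extreme eigenvalues, and $\log$ is the natural logarithm.

\section{Preliminaries and Problem Statement}\label{sec:pre}
We use the model of \cite{source}. The signal is $\bx=\bU\bar{\bx}_K$, where $\bU\in\mathbb{R}^{N\times k}$ has orthonormal columns and $\bar{\bx}_K$ has zero mean and an arbitrary positive definite covariance $\bP$. The nodes of a set $S\subseteq\cN$ are observed in white noise of variance $\sigma^2>0$. The linear least mean square estimate of $\bar{\bx}_K$ then has error covariance
\begin{equation}\label{eq:cov}
\bS_S=\Big(\bP^{-1}+\sigma^{-2}\sum_{j\in S}\bu_j\bu_j^\top\Big)^{-1}.
\end{equation}
Minimizing the MSE $\Tr(\bS_S)$ with $k$ samples amounts to
\begin{equation}\label{eq:prob}
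\max_{S\subseteq\cN,\ |S|\le k} f(S),\qquad f(S)=\Tr(\bP-\bS_S).
\end{equation}
Inversion reverses the order on positive definite matrices, so $f$ is monotone, and $f(\emptyset)=0$. Let $O$ solve \eqref{eq:prob}. By monotonicity we may take $|O|=k$.

Write $f_j(S)=f(S\cup\{j\})-f(S)$ for the marginal gain of node $j$. It vanishes exactly when $j\in S$ or $\bu_j=\mathbf{0}$. The maximum element-wise curvature $\Cmax$ is the largest ratio $f_j(T)/f_j(S)$ over $S\subsetneq T$ and $j\notin T$, where the ratios $0/0$ caused by zero rows of $\bU$ are ignored. With $c=\max\{1,\Cmax\}$, we therefore have
\begin{equation}\label{eq:curv}
0\le f_j(T)\le c\,f_j(S)\quad\text{for all } S\subseteq T,\ j\in\cN .
\end{equation}
Apart from $f(\emptyset)=0$, this is the only property of $f$ that the main proof uses.

\section{Analysis of Randomized Greedy Sampling}\label{sec:alg}
We first recall the algorithm, then prove its guarantee, and finally bound the curvature.

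\subsection{The randomized greedy scheme}
Algorithm~\ref{alg:rg} is Algorithm~2 of \cite{source}. Its parameter satisfies $e^{-k}\le\epsilon<1$. The sample size $\frac Nk\log\frac1\epsilon$ is treated as an integer in the earlier analysis; we round it up, so that $1\le s\le N$. Ties may be broken arbitrarily.

\begin{algorithm}[t]
\caption{Randomized greedy sampling \cite{source}}\label{alg:rg}
\begin{algorithmic}[1]
\STATE Set $S=\emptyset$ and $s=\lceil\frac Nk\log\frac1\epsilon\rceil$.
\WHILE{$|S|<k$}
\STATE Draw a set $R$ of $s$ nodes from $\cN\setminus S$, uniformly and without replacement (all of them if fewer than $s$ remain).
\STATE Add to $S$ a node $j\in R$ that maximizes $f_j(S)$.
\ENDWHILE
\RETURN $S_{rg}=S$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance guarantees}
Inequality \eqref{eq:main} below is \cite[Thm.~1]{source}, and \eqref{eq:sharp} is the sharper bound that the proof produces along the way.

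\begin{theorem}\label{thm:main}
Let $\alpha=1-e^{-1/c}-\epsilon^\beta/c$, where $\beta=1+\max\{0,\frac{s}{2N}-\frac1{2(N-s)}\}$, with $\beta=1$ if $s=N$. Then Algorithm~\ref{alg:rg} satisfies
\begin{equation}\label{eq:main}
\E\big[\Tr(\bS_{S_{rg}})\big]\le\alpha\Tr(\bS_O)+(1-\alpha)\Tr(\bP).
\end{equation}
More precisely, with $q=(1-s/N)^k$,
\begin{equation}\label{eq:sharp}
\E[f(S_{rg})]\ge\big(1-e^{-(1-q)/c}\big)f(O)\ge\alpha f(O).
\end{equation}
\end{theorem}

\begin{proof}
\emph{One iteration.} Condition on the past, and let $S$ be the current set. List all $N$ nodes in a fresh uniformly random order, and let $R$ consist of the first $s$ nodes outside $S$ (or all of them, if fewer remain). This $R$ has the distribution required in line~3. Let $J$ be the first node of $O$ in the list, and let $H$ be the event that $J$ is among the first $s$ entries.

The event $H$ depends only on the set of $k$ positions occupied by $O$. Given that set, all arrangements of $O$ within it are equally likely. Hence \emph{$J$ is uniform on $O$ and independent of $H$}. Moreover, $H$ fails only if all $k$ positions are among the last $N-s$, so
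\[
1-\Pr(H)=\binom{N-s}{k}\Big/\binom Nk\le\Big(\frac{N-s}{N}\Big)^k=q .
\]
On $H$, either $J\in R$, or $J\in S$ and $f_J(S)=0$. The gain $G=\max_{j\in R}f_j(S)$ of the iteration is therefore at least $f_J(S)\mathbf{1}_H$, and
\begin{equation}\label{eq:step}
\E[G]\ge\frac{1-q}{k}\sum_{j\in O}f_j(S).
\end{equation}

\emph{All iterations.} Adding the nodes of $O$ to $S$ one at a time and applying \eqref{eq:curv} to each gives
\[
f(O)-f(S)\le f(S\cup O)-f(S)\le c\sum_{j\in O}f_j(S).
\]
By \eqref{eq:step}, each iteration thus closes, in expectation, at least a fraction $\frac{1-q}{ck}\in[0,1]$ of the gap $f(O)-f(S)$. The initial gap is $f(O)$, so
\begin{align*}
f(O)-\E[f(S_{rg})]&\le\Big(1-\frac{1-q}{ck}\Big)^kf(O)\\
&\le e^{-(1-q)/c}f(O).
\end{align*}

\emph{The constant.} Put $x=s/N$, so that $kx\ge\log\frac1\epsilon$ and $\beta\le1+x/2$. Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$,
\[
q\le e^{-kx(1+x/2)}\le\epsilon^{1+x/2}\le\epsilon^\beta .
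\]
The exponential has slope at most $1$ on $(-\infty,0]$, so $e^{-(1-q)/c}\le e^{-1/c}+q/c\le1-\alpha$. This proves \eqref{eq:sharp}, and substituting the definition of $f$ gives \eqref{eq:main}.
\end{proof}

Only the inequality $\beta\le1+s/(2N)$ was used. The theorem therefore also holds when $\beta$ is computed from the unrounded sample size, and the term $-\frac1{2(N-s)}$ can be dropped from $\beta$. Unlike $\alpha$, the first factor in \eqref{eq:sharp} is always positive. At $\epsilon=e^{-k}$, where the algorithm is the ordinary greedy one, $q=0$ and this factor is $1-e^{-1/c}$. The extra term $e^{-k}/c$ discussed in \cite[Remark~3]{acc} does not arise.

\subsection{Bounding the curvature}
Theorem~\ref{thm:main} needs no estimate of $c$, but an estimate makes it explicit. The next bound is of the type obtained for A-optimal design in \cite{chamon2}, and we include its proof for completeness. Let $\kappa=\lambda_{\max}(\bP)/\lambda_{\min}(\bP)$ and $\rho=\lambda_{\max}(\bP)/\sigma^2$.

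\begin{proposition}\label{prop:curv}
It holds that $c\le\kappa+\rho$.
\end{proposition}

\begin{proof}
Since $\sum_{j\in\cN}\bu_j\bu_j^\top=\bI$, every $S$ satisfies $a\bI\preceq\bS_S\preceq b\bI$, with $a=(1/\lambda_{\min}(\bP)+\sigma^{-2})^{-1}$ and $b=\lambda_{\max}(\bP)$. Hence $a\bS_S\preceq\bS_S^2\preceq b\bS_S$. Fix $S\subseteq T$ and $j\notin T$, and put $t_S=\bu_j^\top\bS_S\bu_j$. The Sherman--Morrison formula gives $f_j(S)=\bu_j^\top\bS_S^2\bu_j/(\sigma^2+t_S)$, and likewise for $T$. Since $t_T\le t_S$,
\[
f_j(T)\le\frac{b\,t_T}{\sigma^2+t_T}\le\frac{b\,t_S}{\sigma^2+t_S}\le\frac ba\,f_j(S).
\]
Finally, $b/a=\kappa+\rho\ge1$.
\end{proof}

As $\kappa\ge1$, Proposition~\ref{prop:curv} implies the bound $\Cmax\le\kappa^2(1+\rho)^3$ of \cite[Thm.~3]{source}.

\section{Numerical Examples}\label{sec:ex}
We first evaluate the two factors in \eqref{eq:sharp} for $N=100$, $k=30$, and $\epsilon=0.1$, which are values used in the simulations of \cite{source}. Here $s=8$, $\epsilon^\beta\approx0.092$, and $q\approx0.082$. At $c=1$, the factor $\alpha$ is about $0.54$, while $1-e^{-(1-q)/c}$ is about $0.60$.

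Next, we explain why the separate probabilistic statement \cite[Thm.~2]{source} is not reproved here. Under an independence hypothesis on the $k$ iterations, it asserts that $f(S_{rg})\ge(1-e^{-1/(2c)})f(O)$ with probability at least $1-e^{-0.088k}$. As printed, it needs a further assumption. Take $k=1$, so that independence is vacuous, and let $N=20$, $\epsilon=e^{-1/20}$, $\bP=\sigma^2=1$, and $\bU=(0.9,0.1,\dots,0.1)^\top$. Then $f(S)=w/(1+w)$ with $w=\sum_{j\in S}\bu_j^2$, so $c=1$ by concavity. Since $s=1$, the algorithm returns a uniformly random node. The asserted threshold exceeds $0.17$, while every node but the first has value below $0.01$. The success probability is thus $0.05<1-e^{-0.088}$. The later version \cite[Thm.~3]{journal} adds a hypothesis on the expected quality of each iteration. Theorem~\ref{thm:main} is unaffected.

\section{Conclusion}\label{sec:concl}
We gave a short proof of the expected-MSE guarantee of \cite{source} for randomized greedy sampling of graph signals, with no added hypotheses and a slightly better constant. Ordering all nodes at random shows that, outside an event of probability at most $(1-s/N)^k$, an iteration gains at least as much as an independent, uniformly random optimal node. The classical greedy recursion then completes the argument. The proof applies unchanged to every set function that satisfies \eqref{eq:curv} and $f(\emptyset)=0$, including the sensor selection objectives of \cite{acc,tac}.

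\end{document}
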